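# Limits of removing corruptions exactly by batch norm adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-estimating batch normalization (BN) statistics on unlabeled test data cancels any corruption that shifts and rescales the normalized channels. We ask how much more this mechanism can cancel if the network may be arbitrarily deep and wide. We consider corruptions given by analytic flows and networks that are analytic near the data. We require exact removal, without loss of information, on some open set of test distributions. In this setting, the number of BN layers needed equals an algebraic invariant of the corruption family, its *moment length*. Every length occurs, including infinity. For tone curves acting on a single intensity, no network improves on shift and scale in a suitable coordinate. For batches of size $n$, a network that has too few BN layers and is analytic on a connected region needs more than $n/4$ statistics. For a fixed family, this is tight up to a constant. Exactness matters: $L$ layers can locally remove any finite-dimensional family up to an error of order $2^{-2^L}$.

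## 1 Introduction

Image classifiers lose accuracy when a camera, the lighting or a processing pipeline changes. Schneider et al. [1] showed that a considerable part of this loss is recovered by recomputing the statistics of the BN layers [2] on corrupted inputs. Their explanation is that corruptions largely act on internal activations through the first two moments. Their Eq. (2) gives a sufficient condition for removing a shift at one layer.

A deep network has more options than this condition suggests. Its channels can measure arbitrary nonlinear features. Each BN layer also sees data that earlier layers have already corrected, so later measurements depend on earlier ones. One might expect that enough layers and channels can cancel any corruption with finitely many parameters.

We show that this is false and determine what is possible. Our results concern exact, local and lossless removal of deterministic corruptions by locally analytic networks, as defined in §2. We make the following contributions:

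- We prove that a family can be removed with $L$ BN layers if and only if it is finite-dimensional and has moment length at most $L$. The lower bound places no restriction on width.
- We show that a family of tone curves on a single intensity is removable only if it consists of shifts and scalings in some local coordinate.
- We extend the lower bound to one fixed batch size $n$. With too few layers, $\Theta(n)$ statistics are necessary and sufficient for networks analytic on a connected region.
- For every $L\ge2$, we construct a family for which such networks need only $10L$ statistics at depth $L$, but more than $n/4$ at depth $L-1$.

## 2 Measuring exact removal of corruptions

Inputs lie in a connected open set $X\subset\mathbb R^d$. All distributions are finitely supported, like the empirical distribution of a test set, and carry the weak topology. "Analytic" means real-analytic.

A *corruption* is an analytic vector field $\xi$ on $X$. Its flow $e^{t\xi}$ applies the corruption with severity $t$, and $\xi h$ is the derivative of a function $h$ along $\xi$.

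An *adaptive network of depth $L$ with $k$ statistics* processes a test distribution $P$ by computing

$$m_\ell(P)=\int f_\ell\big(x;m_1(P),\dots,m_{\ell-1}(P)\big)\,dP(x),\qquad \ell=1,\dots,L,\tag{1}$$

where $m=(m_1,\dots,m_L)\in\mathbb R^k$. On input $x$ it returns the vector $F(x;m(P))$. We explain in §4 why this is the model of BN adaptation.

A *region* $U=U_1\cup\dots\cup U_q$ is a union of connected open sets with disjoint compact closures in $X$. The network is *analytic on $U$* if all $f_\ell$ and $F$ are analytic near $\overline U\times O$ for an open box $O\subset\mathbb R^k$. We only consider distributions supported in $U$ with $m(P)\in O$.

**Definition 1 (Exact removal).** A network is *invariant* under a family $\mathfrak g$ of corruptions on a set $\mathcal N$ of distributions if

$$F\big(e^{t\xi}x;\,m(e^{t\xi}_*P)\big)=F\big(x;m(P)\big)\tag{2}$$

for all $P\in\mathcal N$, $x\in\operatorname{supp}P$, $\xi\in\mathfrak g$ and sufficiently small $t$. It *removes* $\mathfrak g$ if it is also *lossless*, meaning that $\partial_xF(x;m(P))$ has rank $d$ for these $x$ and $P$.

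Losslessness excludes solutions that discard the input. Following [1], we distinguish two scenarios:

- In *full adaptation*, $\mathcal N$ is a nonempty open set of distributions on $U$.
- In *partial adaptation*, $\mathcal N$ consists of the empirical distributions of a nonempty open set of batches in $U^n$. The network may depend on $n$.

For fixed weights, (2) says that the outputs, as functions of the atoms of $P$, are annihilated by $\xi$ acting on all atoms at once. This property passes to linear combinations and Lie brackets. We therefore take $\mathfrak g$ to be a Lie algebra.

## 3 Steerable features as the source of exact removal

The mean and variance can track brightness and contrast because these corruptions map the span of $1,x,x^2$ to itself. The general version of this property is known as steerability [3].

**Definition 2 (Moment length).** An analytic function $h$ on a connected open subset of $X$ is *$\mathfrak g$-steerable* if it lies in a finite-dimensional space of such functions that every $\xi\in\mathfrak g$ maps into itself. Set $\mathfrak g_0=\mathfrak g$ and

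$$\mathfrak g_{j+1}=\{\xi\in\mathfrak g_j:\ \xi h=0\text{ for every }\mathfrak g_j\text{-steerable }h\}.$$

The *moment length* $\lambda(\mathfrak g)$ is the least $L$ with $\mathfrak g_L=0$, or $\infty$ if there is none.

**Removal in stages.** A first layer can average steerable features and correct the part of the corruption that they detect. The subalgebra $\mathfrak g_1$ remains. More features are steerable under this smaller family, so a second layer may make further progress. Nothing forces a network to work in this way, since only its final output must be invariant. Our main result is that no other strategy saves a layer.

## 4 Setup

**Models.** A network with $L$ successive BN layers and $c$ normalized channels has the form (1) with $k=2c$. The function $f_\ell$ lists the inputs of layer $\ell$ and their squares, averaged over spatial positions if there are any. This includes skip connections, per-image normalization, and mixing with source statistics at a fixed weight as in [1, Eq. (3)].

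We use the customary constant $\varepsilon>0$ in the BN denominator. Networks with tanh, GELU or softplus activations are then analytic on every region. A ReLU network is analytic on small balls around any batch at which no pre-activation is zero.

Conversely, every computation (1) is realized by $L$ BN layers with $2k$ channels, if skip connections and general fixed maps between layers are allowed. For a scalar feature $f$ with mean $\mu$ and variance $\sigma^2$, normalizing $f$ and $2f$ gives

$$z=\frac{f-\mu}{\sqrt{\sigma^2+\varepsilon}},\qquad z'=\frac{f-\mu}{\sqrt{\sigma^2+\varepsilon/4}}.$$

Hence $\mu=f-\operatorname{sign}(z)\frac{\sqrt{3\varepsilon}}2(z^{-2}-z'^{-2})^{-1/2}$ if $z\ne0$, and $\mu=f$ otherwise.

**Corruptions.** Brightness, contrast, color mixing and discrete heat-equation blur are flows of affine vector fields. The saturating tone curve $u\mapsto u/(1+tu)$ of Reinhard et al. [4] is the flow of $-u^2\partial_u$. Random noise and compression artefacts are outside our setting.

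## 5 Results

**The moment length is the number of BN layers needed.**

**Theorem 1 (Full adaptation).** *Let $\mathfrak g$ be a Lie algebra of analytic vector fields on $X$.*

*(a) Suppose a network of depth $L$, analytic on a region $U$, is invariant under $\mathfrak g$ on an open set $\mathcal N$ of distributions. Then $\xi F(\cdot\,;m(P))=0$ on $U$ for every $P\in\mathcal N$ and $\xi\in\mathfrak g_L$.*

*(b) Some network of depth $L$, analytic on some region, removes $\mathfrak g$ on some nonempty open set of distributions if and only if $\dim\mathfrak g<\infty$ and $\lambda(\mathfrak g)\le L$.*

*Proof:* See Appendix §A.

Part (a) does not assume losslessness, so it also applies to the logits of a classifier. Whatever lies in $\mathfrak g_L$ must already be invisible to the network with its statistics frozen.

**With too few layers, the number of statistics grows with the batch.**

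**Theorem 2 (Partial adaptation).** *Let $\dim\mathfrak g<\infty$.*

*(a) Suppose a network of depth $L<\lambda(\mathfrak g)$ with $k\ge1$ statistics, analytic on a region $U$, removes $\mathfrak g$ on a nonempty open set of batches in $U^n$. Then each of these batches has fewer than $4k$ points in some component of $U$. In particular, $k>n/4$ if $U$ is connected.*

*(b) For every $n\ge\dim\mathfrak g$, a network of depth one with $nd$ statistics, analytic on a connected region, removes $\mathfrak g$ on a nonempty open set of batches of size $n$.*

*Proof:* See Appendix §B.

A BN network with analytic activations and too few layers thus needs more than $n/8$ channels. Up to a factor depending on $d$, it does no better than a network that encodes the whole batch.

**For tone curves, shift and scale cannot be improved.**

**Corollary 1.** *Let $X$ be an interval. A family $\mathfrak g$ can be removed at some depth, in the sense of Theorem 1(b), if and only if it is contained in $\operatorname{span}\{\partial_v,v\partial_v\}$ in some local analytic coordinate $v$.*

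*Proof:* See Appendix §C.1.

Brightness and saturation are each removable alone. Together they generate $\operatorname{span}\{\partial_u,u\partial_u,u^2\partial_u\}$, for which $\mathfrak g_j=\mathfrak g$ for all $j$. By Theorem 1(a), an analytic network that is invariant under both has an output that is locally constant in its input.

**Every additional layer removes new corruptions.**

**Corollary 2.** *For each $L\ge2$ there is an $8L$-dimensional Lie algebra of quadratic vector fields on $\mathbb R^{5L}$ with moment length $L$. Among networks analytic on a connected region:*

- *one network of depth $L$ with $10L$ statistics removes it on a nonempty open set of batches of every sufficiently large size $n$;*
- *every network of depth $L-1$ that removes it on a nonempty open set of batches of size $n$ has more than $n/4$ statistics.*

*Proof:* See Appendix §C.2.

| Corruptions | Input | Moment length |
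|---|---|---|
| Brightness, contrast, color mixing, blur | image | $1$ |
| Brightness and saturation, shared by all pixels | two or more pixels | $1$ |
| Brightness and saturation, separately for each pixel | one or more pixels | $\infty$ |
| Perspective transformations | one point in the plane | $\infty$ |
| Family of Corollary 2 | $\mathbb R^{5L}$ | $L$ |

*Table 1: Moment lengths of several families, computed in §C.*

## 6 Analysis and Ablation Studies

We now relax the assumptions one at a time.

**Approximate removal is much easier.** The situation resembles that of polynomial equations, which can be solved numerically even when they cannot be solved by radicals.

**Proposition 1.** *Let $r=\dim\mathfrak g<\infty$. There are a region, a nonempty open set $\mathcal N$ of distributions on it and a constant $C$ with the following property. For every $L$, a network of depth $L$ with $r+r^2$ statistics per layer is uniformly within $C2^{-2^L}$ of a map that is invariant and lossless on $\mathcal N$.*

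*Proof:* See Appendix §D.

**A known clean distribution needs only one layer.** Suppose the test distribution is known to be $g_*P_0$, with $P_0$ as in §D and $g$ a small corruption. The $r$ averages used there determine $g$ by the inverse function theorem. The obstruction in Theorem 1 arises because the clean data can vary, however slightly.

**Order statistics can do what moments cannot.** Brightness and saturation generate increasing fractional linear maps, which commute with taking quartiles. Apply the fractional linear map that returns the three quartiles to their reference values. Near a uniform distribution on three points, this rule is invariant and lossless. By Corollary 1, no analytic network of the form (1) achieves the same.

## 7 Related Work

Adapting BN statistics was proposed by Li et al. [5] and evaluated on corruptions in [1, 6, 7]. Later methods also adapt correlations between channels [8, 9]. Recent theory studies the number of test samples needed for recovery [10] and whether unlabeled data identify the best adaptation action [11]. Our obstruction is of a different kind, since it persists with exact statistics and for families that other rules remove exactly. We know of no earlier characterization of the corruptions that BN adaptation can remove.

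Equation (1) is a set network with repeated mean pooling. At a fixed set size, one pooling layer is universal for approximation [12, 13], and our proof of Theorem 2(b) uses the power-sum encoding from that literature. The closest lower bound is due to Wagstaff et al. [14], who show that one continuous pooling step needs $n$ statistics to represent the maximum of $n$ numbers. Zweig and Bruna [15] prove approximation lower bounds for one pooling step. Theorem 2 allows several steps, separates each depth from the next, and covers every invariant lossless output instead of one prescribed function. Dym et al. [16] give global topological obstructions to continuous canonicalization. Ours holds on arbitrarily small open sets.

The link between equivariant averages and finite-dimensional invariant function spaces is classical for one round of averaging. Examples are the characterization of power means [17] and Dynkin's work on sufficient statistics [18]. Our constructions apply the method of moving frames [19], in its stagewise form [20], to distributions. The lower bound uses influence functions [21] and a reduction to an invariant subbundle of the kind familiar from geometric control [22]. The examples rely on the fact that a vector fixed by a Borel subalgebra is fixed by the whole algebra, which is the prototype of an epimorphic subgroup [23]. The new steps are the induction on depth in Lemma 3 and the transfer to finite batches in Lemma 5.

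## 8 Discussion and Conclusion

We characterized the analytic corruption flows that BN adaptation can remove exactly, locally and without loss. The moment hypothesis of [1] turns out to be necessary in a generalized form. The corruption must act linearly on finitely many features, the undetected part must again do so, and this process must terminate. For a single intensity, this leaves only shift and scale.

The results say which computations exist. They do not predict the accuracy of trained models, and our constructions use purpose-built maps between layers. We have not proved a quantitative lower bound for approximate removal. Whether the doubly exponential rate of Proposition 1 is optimal at bounded width remains open.

## Broader Impact

This work is theoretical. It may help to decide when a calibration procedure should use quantiles or an iterative solver instead of a fixed number of averaging steps. It provides no robustness certificate for deployed systems.

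# Supplementary Material

## A Exact removal under full adaptation

### A.1 Proof sketch

The influence of one sample on the output lies in a finite-dimensional space of features, and this space is determined by the first $L-1$ layers. Invariance lets us cut it down to a subspace that moves equivariantly with the data. This subspace is an object of depth $L-1$, so by induction it does not move under $\mathfrak g_{L-1}$. A space that is both equivariant and stationary consists of steerable features. These features do not detect $\mathfrak g_L$.

### A.2 Prerequisites

Fix a region $U$ and masses $\pi_j>0$ summing to one. In this subsection, $\mathcal N$ is a nonempty relatively open subset of the distributions with $P(U_j)=\pi_j$ for all $j$. To *shrink* $\mathcal N$ is to replace it by a nonempty open subset.

We define statistics and features recursively.

- Statistics of depth $0$ are constants.
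- A *feature* of depth $\ell$ is a function $w(x,P)=\Phi(x,a(P))$, where $a$ is a finite vector of statistics of depth $\ell$ and $\Phi$ is analytic near $\overline U\times a(\mathcal N)$.
- A *statistic* of depth $\ell+1$ is an analytic function of finitely many averages $\int w(x,P)\,dP(x)$ of features of depth $\ell$.

These classes increase with $\ell$. All statistics are continuous because $\overline U$ is compact.

Let $P_j$ be $P$ conditioned on $U_j$. For a statistic $a$ and $z\in U_j$, define

$$Da(z,P)=\frac{d}{dt}\Big|_{0^+}a\big(P+t(\delta_z-P_j)\big),\qquad \hat\xi a(P)=\frac d{dt}\Big|_0a\big(e^{t\xi}_*P\big).$$

On a feature, $\xi$ differentiates in $x$ and $\hat\xi$ differentiates in $P$. We write $T_\xi=\xi+\hat\xi$.

**Lemma 1 (Influence functions).** *Let $a$ be a statistic of depth $\ell\ge1$.*

1. *$Da(z,P)=\sum_ib_i(P)w_i(z,P)$ for finitely many statistics $b_i$ of depth $\ell$ and features $w_i$ of depth $\ell-1$.*
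2. *$\hat\xi a(P)=\int(\xi Da)(z,P)\,dP(z)$. Consequently, $\hat\xi$ and $T_\xi$ do not increase depth.*
3. *$T_\xi Da=D\hat\xi a$.*

*Proof.* For the first two claims we use induction on $\ell$. By the chain rule it suffices to treat $a=\int\Phi(x,c(P))\,dP$ with $c$ of depth $\ell-1$. Then

$$Da(z,P)=\Phi(z,c)-\sum_j\mathbf 1_{U_j}(z)\int\Phi\,dP_j+\sum_i\Big(\int\partial_{c_i}\Phi\,dP\Big)Dc_i(z,P),$$

$$\hat\xi a=\int\xi\Phi\,dP+\sum_i\Big(\int\partial_{c_i}\Phi\,dP\Big)\hat\xi c_i.$$

The indicators are features of depth $0$ and are annihilated by $\xi$. Both claims follow.

For the third claim, consider $G(t,s)=a\big(e^{s\xi}_*(P+t(\delta_z-P_j))\big)$. The formulas defining $a$ extend $G$ analytically to a neighborhood of $(0,0)$. We have

$$\partial_tG(0,s)=Da(e^{s\xi}z,e^{s\xi}_*P),\qquad \partial_sG(t,0)=\hat\xi a\big(P+t(\delta_z-P_j)\big).$$

Equality of the mixed partial derivatives gives the claim. ∎

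**Lemma 2 (Equivariant reduction).** *Let $\mathcal B$ be a set of features, of any depth, with $T_\xi\mathcal B\subset\mathcal B$ for all $\xi\in\mathfrak g$. Suppose there are finitely many features of depth $\ell$ whose span at each $P$ contains $w(\cdot,P)$ for all $w\in\mathcal B$. After shrinking $\mathcal N$, there are features $u_1,\dots,u_r$ of depth $\ell$ with this same spanning property, and points $p_1,\dots,p_r\in U$, such that*

$$\hat\xi u_i=-\xi u_i+\sum_j(\xi u_i)(p_j,P)\,u_j\qquad\text{for all }\xi\in\mathfrak g\text{ and all }i.\tag{3}$$

*Proof.* Choose $P$ at which the given span has maximal dimension $r$. Choose $r$ of the features and $r$ points $p_j$ with an invertible evaluation matrix, and shrink $\mathcal N$ so that it stays invertible. By maximality, these features form a basis of the span throughout $\mathcal N$. Multiplying by the inverse matrix gives features $u_i$ of depth $\ell$ with $u_i(p_j,P)=\delta_{ij}$.

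Fix $\xi\in\mathfrak g$ and define the features of depth $\ell$

$$R_i=T_\xi u_i-\sum_j(T_\xi u_i)(p_j,P)\,u_j.$$

Every $w\in\mathcal B$ equals $\sum_ic_iu_i$ with $c_i=w(p_i,\cdot)$. The feature $T_\xi w=\sum_i(\hat\xi c_i)u_i+\sum_ic_iT_\xi u_i$ also lies in the span of the $u_i$. Applying the map $v\mapsto v-\sum_jv(p_j)u_j$, which annihilates this span, gives $\sum_ic_iR_i=0$.

Suppose some $R_i$ is not identically zero. After reordering and shrinking, $R_r(p,P)\ne0$ on $\mathcal N$ for some $p\in U$. Solving for $c_r$ gives

$$w=\sum_{i<r}c_i\Big(u_i-\frac{R_i(p,P)}{R_r(p,P)}u_r\Big)\qquad\text{for all }w\in\mathcal B.$$

The $r-1$ features in parentheses have depth $\ell$ and are normalized at $p_1,\dots,p_{r-1}$. We replace the $u_i$ by them and repeat. After at most $r$ steps, all $R_i$ vanish for all $\xi$. Since $u_i(p_j,P)$ is constant in $P$, we have $(T_\xi u_i)(p_j,P)=(\xi u_i)(p_j,P)$, and (3) follows. ∎

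**Lemma 3 (Depth limits what statistics detect).** *Let $m$ be a finite vector of statistics of depth $\ell$. Let $\mathcal S$ be a set of analytic functions of $m$ with $\hat\xi\mathcal S\subset\mathcal S$ for all $\xi\in\mathfrak g$. Then $\hat\xi a=0$ on $\mathcal N$ for all $a\in\mathcal S$ and $\xi\in\mathfrak g_\ell$.*

*Proof.* We use induction on $\ell$. For $\ell=0$ all statistics are constant.

Let $\ell\ge1$ and $\mathcal B=\{Da:a\in\mathcal S\}$. By Lemma 1(3), $\mathcal B$ is stable under every $T_\xi$. By the chain rule and Lemma 1(1), applied to the finitely many components of $m$, it is spanned at each $P$ by finitely many features of depth $\ell-1$. After shrinking $\mathcal N$, Lemma 2 provides spanning features $u_i=\Phi_i(x,m'(P))$ that satisfy (3). Here $m'$ is a finite vector of statistics of depth $\ell-1$.

Let $\mathcal S'$ be the real algebra generated by the statistics $P\mapsto\partial_x^\alpha u_i(x,P)$, over all $i$, all multi-indices $\alpha$ and all $x\in U$. Each of its elements is an analytic function of $m'$. Differentiating (3) in $x$ shows that $\hat\xi$ maps each generator into $\mathcal S'$. Since $\hat\xi$ is a derivation, $\hat\xi\mathcal S'\subset\mathcal S'$ for all $\xi\in\mathfrak g$.

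The induction hypothesis gives $\hat\xi u_i=0$ for $\xi\in\mathfrak g_{\ell-1}$. For these $\xi$, equation (3) becomes

$$\xi u_i=\sum_j(\xi u_i)(p_j,P)\,u_j.$$

Thus, for each fixed $P$, the functions $u_i(\cdot,P)$ are $\mathfrak g_{\ell-1}$-steerable on each component of $U$. Every $\xi\in\mathfrak g_\ell$ annihilates them, and hence annihilates $Da(\cdot,P)$ for $a\in\mathcal S$. Lemma 1(2) yields $\hat\xi a=0$ on the shrunken set.

The argument can be started in any nonempty open subset of the original $\mathcal N$. So $\hat\xi a$ vanishes on a dense set, and by continuity everywhere. ∎

### A.3 Proof of the lower bounds in Theorem 1

Regard the components of $F(x;m(P))$ as features of depth $L$. Differentiating (2) gives $T_\xi F(x,P)=0$ for $x\in\operatorname{supp}P$. Applying this to $(1-t)P+t\delta_x$ and letting $t\to0$ gives

$$\hat\xi F(x,P)=-\xi F(x,P)\qquad\text{for all }x\in U,\ P\in\mathcal N,\ \xi\in\mathfrak g.\tag{4}$$

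By continuity, it suffices to prove (a) when all $P(U_j)$ are positive. Restrict $\mathcal N$ to distributions with these masses. Let $\mathcal S$ be the algebra generated by the components of the statistics $P\mapsto\partial_x^\alpha F(x;m(P))$, over all $\alpha$ and $x\in U$. Differentiating (4) in $x$ shows that $\mathcal S$ is stable under every $\hat\xi$. Lemma 3 gives $\hat\xi F=0$ for $\xi\in\mathfrak g_L$, and (4) gives $\xi F=0$. This proves (a).

Now suppose the network is lossless. Near an atom of $P$ the matrix $\partial_xF$ has rank $d$, so $\xi F(\cdot,P)=0$ forces $\xi$ to vanish on an open set. By analyticity, $\xi=0$ on $X$. Hence $\mathfrak g_L=0$. By (4), the same reasoning shows that the linear map $\xi\mapsto\hat\xi m(P)\in\mathbb R^k$ is injective, so $\dim\mathfrak g\le k$. ∎

### A.4 Proof of the upper bound in Theorem 1

By Lie's theorems, a finite-dimensional Lie algebra of analytic vector fields generates a local analytic action of a Lie group [24]. All group elements below are close enough to the identity to act on a neighborhood of $\overline U$.

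**Lemma 4 (Stagewise normalization).** *Let $\dim\mathfrak g<\infty$ and $\mathfrak g_L=0$, and let $P_0$ be supported in a region $U$. For $j=1,\dots,L$, let $V_j$ be a finite-dimensional $\mathfrak g_{j-1}$-invariant space of functions analytic near $\overline U$, with*

$$\Big\{\xi\in\mathfrak g_{j-1}:\int\xi h\,dP_0=0\text{ for all }h\in V_j\Big\}=\mathfrak g_j.\tag{5}$$

*Then a network of depth $L$ with $\sum_j\dim V_j$ statistics, analytic on $U$, removes $\mathfrak g$ on a neighborhood of $P_0$.*

*Proof.* Choose a complement $\mathfrak c_j$ of $\mathfrak g_j$ in $\mathfrak g_{j-1}$. By (5), there is a vector $h_j$ of $\dim\mathfrak c_j$ functions from $V_j$ such that $\xi\mapsto\int\xi h_j\,dP_0$ is invertible on $\mathfrak c_j$.

Set $\gamma_0=\mathrm{id}$. Layer $j$ averages $v(\gamma_{j-1}x)$ for $v$ in a basis of $V_j$. For small $\xi\in\mathfrak c_j$, the components of $h_j\circ e^\xi$ are linear combinations of this basis, with coefficients given by the matrix exponential of $\xi|_{V_j}$. Therefore the equation

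$$\int h_j(e^{\xi}\gamma_{j-1}x)\,dP=\int h_j\,dP_0$$

involves $P$ only through the measured averages. The implicit function theorem gives a small solution $\xi_j\in\mathfrak c_j$ that is analytic in these averages. Set $\gamma_j=e^{\xi_j}\gamma_{j-1}$, and let the network output $\gamma_Lx$.

Flows from $\mathfrak g_j$ leave $h_j$ unchanged, so later stages preserve earlier equations. Hence $\gamma_L(P)$ is a zero of

$$\Psi(\gamma,P)=\Big(\int h_j(\gamma x)\,dP-\int h_j\,dP_0\Big)_{j\le L}.$$

The derivative of $\Psi$ in $\gamma$ at $(\mathrm{id},P_0)$ is block triangular and invertible. Moreover, $\Psi(\cdot,P)\to\Psi(\cdot,P_0)$ in $C^1$ near the identity as $P\to P_0$. For $P$ near $P_0$, the map $\Psi(\cdot,P)$ is thus injective on a fixed neighborhood of the identity.

Since $\Psi(\gamma g^{-1},g_*P)=\Psi(\gamma,P)$, we obtain $\gamma_L(g_*P)=\gamma_L(P)g^{-1}$ for small $g$. The output is therefore invariant. It is a local diffeomorphism in $x$, so it is lossless. ∎

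It remains to find $U$, $P_0$ and $V_j$. We may assume $\mathfrak g\ne0$. Consider the functionals $\xi\mapsto\xi h(p)$, where $h$ is $\mathfrak g_{j-1}$-steerable and $p$ lies in its domain. By Definition 2, they span the dual of $\mathfrak g_{j-1}/\mathfrak g_j$. For each $j$, choose a basis from among them. Linear independence is an open condition, so we can perturb the chosen points to make them all distinct.

Let $P_0$ be uniform on these points, and let $U$ consist of small balls around them. For each pair $(h,p)$ chosen at stage $j$, take a finite-dimensional $\mathfrak g_{j-1}$-invariant space containing $h$ near the ball around $p$, and extend it by zero near the other balls. The sum $V_j$ of these spaces satisfies (5). This completes the proof of Theorem 1. ∎

## B Extension to finite batches

### B.1 From batches to distributions

**Lemma 5 (Transfer).** *Let $M$ be a vector of $s\ge1$ statistics computed as in (1), and let $\Delta(x;M)$ be an output, all analytic on $U$. Let $\Omega\subset U^n$ be a nonempty open set of batches with exactly $n_j\ge2s$ points in each $U_j$. Suppose $\Delta(b_i;M(b))=0$ for all $b\in\Omega$ and all $i$.*

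*Then $\Delta(x;M(P))=0$ for all $x\in U$ and all $P$ with $P(U_j)=n_j/n$ in a neighborhood of the empirical distribution of some batch in $\Omega$.*

*Proof.* We go through the scalar statistics in the order in which they are computed, and keep or drop each one. Let $\bar M\in\mathbb R^r$ be the vector of those kept so far. We maintain a batch $b\in\Omega$ with two properties.

(i) For distributions near $b$ with the prescribed masses, all statistics processed so far are analytic functions of $\bar M$. Also, $\bar M=\int\bar h(x;\bar M)\,dP$, where each component of $\bar h$ depends only on earlier components of $\bar M$.

(ii) For some set $S$ of at most $r$ indices, the columns of the matrices $\partial_x\bar h(b_i;\bar M(b))$, $i\in S$, span $\mathbb R^r$.

Both hold initially with $r=0$. Differentiating (i) gives

$$\frac{\partial\bar M}{\partial b_i}=\frac1n\Big(I-\int\partial_{\bar M}\bar h\,dP\Big)^{-1}\partial_x\bar h(b_i;\bar M).$$

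The inverse exists because the integral is strictly triangular. So (ii) says that $\bar M$ is a submersion in the points indexed by $S$. This persists under small changes of $b$.

Write the next statistic as $\int h(x;\bar M)\,dP$. By (ii), the components of $\bar h(\cdot;y)$ and the indicators $\mathbf 1_{U_j}$ are linearly independent for $y$ near $\bar M(b)$. There are two cases.

*Case 1: $h(\cdot;y)$ lies in their span for all $y$ near $\bar M(b)$.* Evaluating at suitable fixed points shows that the coefficients are analytic in $y$. Integrating against $P$ expresses the new statistic as an analytic function of $\bar M$, because the masses are fixed. We drop it.

*Case 2: $h(\cdot;y)$ lies outside their span for values $y$ arbitrarily close to $\bar M(b)$.* Using the submersion, move $b$ slightly so that $y=\bar M(b)$ is such a value. No nontrivial combination of the components of $(\bar h,h)(\cdot;y)$ is locally constant. Hence the columns of $\partial_x(\bar h,h)(x;y)$, $x\in U$, span $\mathbb R^{r+1}$. By analyticity, the columns from any nonempty open subset of $U_j$ span the same subspace as those from all of $U_j$.

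Each $U_j$ contains at least $s\ge r+1$ batch points with indices outside $S$. We can therefore select such indices one at a time, moving the point by an arbitrarily small amount so that it enlarges the span. This gives a set $S'$, disjoint from $S$, of at most $r+1$ indices whose columns span $\mathbb R^{r+1}$. Finally, adjust the points indexed by $S$ to restore $\bar M(b)=y$. We keep the new statistic and replace $S$ by $S'$.

After the last step, $\Delta$ equals an analytic function $\bar\Delta(x;\bar M)$. For each $j$, choose an index $i\notin S$ with $b_i\in U_j$. The map $b\mapsto(b_i,\bar M(b))$ is a submersion, so $\bar\Delta$ vanishes near $(b_i,\bar M(b))$. By analyticity in $x$, it vanishes for all $x\in U_j$ and all $\bar M$ near $\bar M(b)$. Continuity of $\bar M$ finishes the proof. ∎

### B.2 Proof of Theorem 2

**(a)** Suppose some batch in the given open set $\Omega$ has at least $4k$ points in each component. Shrink $\Omega$ around it so that these counts are constant. For $\xi\in\mathfrak g$ we have

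$$\hat\xi m_\ell=\int\Big(\xi f_\ell+\sum_{j<\ell}\partial_{m_j}f_\ell\cdot\hat\xi m_j\Big)dP.$$

Thus $M=(m,\hat\xi m)$ has the form (1) with $s=2k$. Invariance says that $\Delta=\xi F+\partial_mF\cdot\hat\xi m$ vanishes at all batch points.

Apply Lemma 5 to each element of a basis of $\mathfrak g$ in turn, each time shrinking $\Omega$ to the batches in the neighborhood obtained. This gives (4) on a relatively open set of distributions with fixed masses, and this set contains a batch from $\Omega$. The argument of §A.3 shows that $\xi F=0$ there for $\xi\in\mathfrak g_L$. Losslessness gives $\mathfrak g_L=0$, contradicting $L<\lambda(\mathfrak g)$.

**(b)** Choose a batch $b$ of $n$ distinct points such that no nonzero $\xi\in\mathfrak g$ vanishes at all of them. This can be done greedily, since each new point can lower the dimension of the space of fields that vanish so far. Take linear coordinates in which the first coordinates of the points are distinct, and call the first coordinate $t$.

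Average the functions $t^j$ for $1\le j\le n$, and $x_ct^j$ for $2\le c\le d$ and $0\le j<n$. The Jacobian of these $nd$ statistics with respect to the batch is block triangular. Its diagonal blocks are Vandermonde matrices up to nonzero factors. The statistics therefore determine every batch near $b$ analytically.

The orbit map $\gamma\mapsto\gamma b$ is an immersion at the identity. Choose $\dim\mathfrak g$ coordinates of the batch in which it is a local diffeomorphism. For a batch near $b$, let $\gamma$ be the unique group element near the identity that returns these coordinates to their values at $b$. It is an analytic function of the statistics. By uniqueness, the output $\gamma x$ is invariant. It is also lossless, and analytic on a connected region containing $b$. ∎

## C Moment lengths of the examples

We use two standard facts about a triple with $[H,E]=2E$, $[H,E']=-2E'$ and $[E,E']=H$, acting on a finite-dimensional space. First, $H$ is diagonalizable with integer eigenvalues. Second, a vector annihilated by $H$ and $E$ is annihilated by $E'$.

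If $V$ is a finite-dimensional invariant function space, then evaluation at a point $p$ is a vector $\mathrm{ev}_p\in V^*$. Every field in the family that vanishes at $p$ annihilates $\mathrm{ev}_p$.

### C.1 Proof of Corollary 1 and the first four rows of Table 1

Infinite-dimensional families are excluded by Theorem 1, and $\mathfrak g=0$ is trivial. Otherwise we use Lie's classification [24]. Near any point where some field is nonzero, there is an analytic coordinate $v$ in which $\mathfrak g$ is spanned by the first one, two or three of $\partial_v,\ v\partial_v,\ v^2\partial_v$.

In the first two cases, $\mathfrak g$ acts faithfully on $\operatorname{span}\{1,v\}$, so $\lambda(\mathfrak g)=1$. In the third case, take the triple $H=2(v-p)\partial_v$, $E=(v-p)^2\partial_v$, $E'=-\partial_v$. Both $H$ and $E$ vanish at $p$, so $E'$ annihilates $\mathrm{ev}_p$. Every steerable function thus has zero derivative on a dense set and is constant. Hence $\mathfrak g_j=\mathfrak g$ for all $j$. This proves Corollary 1. ∎

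For the table we argue as follows.

- Affine fields act faithfully on the space of affine functions.
- A tone curve shared by two pixels $u_1>u_2$ acts faithfully on the span of $1,\ u_1+u_2,\ u_1u_2$, each divided by $u_1-u_2$.
- For separate curves, the triple above shows that steerable functions are constant in each pixel.
- Perspective transformations are generated by $\mathfrak{sl}_3$. In a basis whose first vector represents $p$, the diagonal matrices and the matrix units $E_{12},E_{13}$ give fields vanishing at $p$. So $E_{21}$ and $E_{31}$ annihilate $\mathrm{ev}_p$. Their fields span the tangent space at $p$, so steerable functions are constant.

### C.2 Proof of Corollary 2

An input consists of pairs $(y_\ell,v_\ell)$ for $\ell=1,\dots,L$. Here $y_\ell\in\mathbb R^3$, and $v_\ell\in\mathbb R^3$ has second coordinate $1$. An element $(A_1,\dots,A_L)\in SL_3(\mathbb R)^L$ near the identity acts by

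$$J_\ell=(A_\ell v_\ell)_2,\qquad v_\ell\mapsto A_\ell v_\ell/J_\ell,\qquad y_\ell\mapsto J_{\ell-1}^{\sqrt2}\,A_\ell y_\ell,\qquad J_0=1.$$

The factors $J_\ell$ multiply under composition, so this is a local action. Its generators are quadratic. Let $\mathfrak s_\ell$ be the $\ell$-th copy of $\mathfrak{sl}_3$, and let $\mathfrak k_j=\mathfrak s_{j+1}\oplus\dots\oplus\mathfrak s_L$. We show by induction that $\mathfrak g_j=\mathfrak k_j$.

Assume $\mathfrak g_j=\mathfrak k_j$ with $j<L$. The coordinates of $y_{j+1}$ span a $\mathfrak k_j$-invariant space. On it, $\mathfrak s_{j+1}$ acts faithfully and $\mathfrak k_{j+1}$ acts trivially. Hence $\mathfrak g_{j+1}\subset\mathfrak k_{j+1}$.

For the converse, let $V$ be a finite-dimensional $\mathfrak k_j$-invariant function space. Let $p$ be a point of its domain at which $y_\ell$ and $v_\ell$ are linearly independent for every $\ell$. Such points are dense. Write the matrices of $\mathfrak s_\ell$ in a basis that starts with $y_\ell,v_\ell$, and set

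$$H_\ell=\operatorname{diag}(0,1,-1),\qquad H'_\ell=\operatorname{diag}(1,0,-1).$$

For $\ell>j$, the following fields vanish at $p$:

- $E_{13}$ and $E_{23}$ in $\mathfrak s_\ell$, because these matrices annihilate $y_\ell$ and $v_\ell$.
- $H_\ell-\sqrt2H'_{\ell+1}$ for $\ell<L$. At $p$, both $H_\ell$ and $H'_{\ell+1}$ only rescale $y_{\ell+1}$, at rates $\sqrt2$ and $1$.
- $H_L$.

The operators $H_\ell$ and $H'_{\ell+1}$ on $V^*$ commute and are diagonalizable with integer eigenvalues. Since $\sqrt2$ is irrational, each of them annihilates $\mathrm{ev}_p$.

Now let $\ell\ge j+2$. The triples $(H_\ell,E_{23},E_{32})$ and $(H'_\ell,E_{13},E_{31})$ show that $E_{32}$ and $E_{31}$ also annihilate $\mathrm{ev}_p$. These four matrix units generate $\mathfrak s_\ell$. So $\xi h(p)=0$ for all $h\in V$ and $\xi\in\mathfrak k_{j+1}$. By density, $\mathfrak k_{j+1}\subset\mathfrak g_{j+1}$. This proves $\lambda(\mathfrak g)=L$, and Theorem 2(a) gives the lower bound.

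For the upper bound, let $P_0$ be uniform on three inputs, the $a$-th of which has $y_\ell=e_a$ for all $\ell$. Let $U$ be a ball containing them. Let $V_j$ be the ten-dimensional space of homogeneous cubics in $y=y_j$. If $\xi\in\mathfrak k_{j-1}$ has component $A$ in $\mathfrak s_j$, then, writing $y^{(a)}$ for the coordinates of $y$,

$$\int\xi\big(y^{(a)}(y^{(b)})^2\big)\,dP_0=\tfrac13A_{ab}\quad(a\ne b),\qquad\int\xi\big((y^{(a)})^3\big)\,dP_0=A_{aa}.$$

So (5) holds, and Lemma 4 gives a network with $10L$ statistics that removes $\mathfrak g$ on a neighborhood of $P_0$. For every sufficiently large $n$, this neighborhood contains the empirical distributions of a nonempty open set of batches of size $n$. ∎

## D Proof of Proposition 1

Let $P_0$ be uniform on a batch chosen as in §B.2(b), and let $U$ be a region containing it. The gradient of a polynomial can be prescribed at finitely many distinct points. Hence there is a vector $h$ of $r$ polynomials for which $\xi\mapsto\int\xi h\,dP_0$ is invertible on $\mathfrak g$. In exponential coordinates on the group, define

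$$\Psi(\gamma,P)=\int h(\gamma x)\,dP-\int h\,dP_0.$$

As $P\to P_0$, the map $\Psi(\cdot,P)$ converges to $\Psi(\cdot,P_0)$ in $C^2$ near the identity. For $P$ near $P_0$, it therefore has a unique small zero $\gamma_*(P)$, which tends to the identity as $P\to P_0$. As in Lemma 4, the map $x\mapsto\gamma_*(P)x$ is invariant and lossless.

Run Newton's method for $\Psi(\cdot,P)=0$, starting at the identity. Each step needs $\Psi$ and its Jacobian at the current iterate. These are $r+r^2$ averages, which form one layer of (1).

The inverse Jacobian and the second derivatives of $\Psi$ are uniformly bounded near $(\mathrm{id},P_0)$. The errors of the iterates $\gamma_\ell$ thus satisfy $e_{\ell+1}\le C_1e_\ell^2$ for a constant $C_1$. Choose $\mathcal N$ so small that the iterates stay in this neighborhood and $C_1e_0\le1/2$. Then $e_L\le2^{-2^L}/C_1$. The action is Lipschitz in $\gamma$, uniformly on $\overline U$, so the output $\gamma_Lx$ is within $C2^{-2^L}$ of $\gamma_*(P)x$. ∎
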